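# A phase transition for the subdifferential bound on the calmness modulus of Gaussian inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, Henrion, López and Parra bounded the calmness modulus of a $\mathcal C^1$ inequality system by $U$, the inverse distance from the origin to the boundary of the subdifferential of the max-function. We determine how far this bound can be improved when the norm on $\mathbb R^n$ is Euclidean, the $m$ active gradients are independent standard Gaussian vectors, and $n\to\infty$ with $m/n\to\alpha>0$. With probability tending to one, the bound is exact if $\alpha<\alpha_*\approx1.2298$ or $\alpha>2$. If $\alpha_*<\alpha<2$, its relative error has order $(\alpha-\alpha_*)^3(2-\alpha)^{-1/3}$ and the modulus has order $U^{2/3}$, with absolute constants in both directions.

## 1. Introduction

Let $f_1,\dots,f_m\in\mathcal C^1(\mathbb R^n)$, and write
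$$\mathcal F(b):=\{x\in\mathbb R^n:\ f_i(x)\le b_i,\ i=1,\dots,m\},\qquad b\in\mathbb R^m .$$
We use the following conventions.

- $\|\cdot\|$ is the Euclidean norm (the operator norm for matrices), and $\operatorname{dist}$ is the associated distance. Perturbations of $b$ are measured by $\|\cdot\|_\infty$.
- A pair $(\bar b,\bar x)\in\operatorname{gph}\mathcal F$ is fixed. Inactive constraints play no local role, so we assume $f_i(\bar x)=\bar b_i$ for all $i$.
- $a_i:=\nabla f_i(\bar x)$, and $A$ is the matrix with rows $a_i'$. The vector of ones is $\mathbf 1$.
- $g:=\max_i(f_i-\bar b_i)$. Its Clarke subdifferential at $\bar x$ is $P:=\operatorname{conv}\{a_1,\dots,a_m\}$.

**Definition.** The *calmness modulus* $\operatorname{clm}\mathcal F:=\operatorname{clm}\mathcal F(\bar b,\bar x)$ is the infimum of the constants $L\geq 0$ such that $\operatorname{dist}(x,\mathcal F(\bar b))\le L\|b-\bar b\|_\infty$ for all $(b,x)\in\operatorname{gph}\mathcal F$ close to $(\bar b,\bar x)$.

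Let $\mathcal D$ be the family of nonempty index sets $J$ for which some $d$ satisfies $a_i'd=1$ on $J$ and $a_i'd<1$ outside $J$. Put
$$E:=\bigcup_{J\in\mathcal D}\operatorname{conv}\{a_i,\ i\in J\}\subset\operatorname{bd}P,\qquad U:=\operatorname{dist}(0_n,\operatorname{bd}P)^{-1}.$$
We start from two known estimates.

**Theorem 1.** *Assume $A\ne0$.*

*(i) [CHLP'16] $\operatorname{clm}\mathcal F\le U$.*

*(ii) [LMY'18, Theorem 3.1 and Corollary 2.1]*
$$\operatorname{dist}(0_n,E)^{-1}\le\operatorname{clm}\mathcal F\le\operatorname{dist}\Big(0_n,\limsup_{x\to\bar x,\ g(x)>0}\partial g(x)\Big)^{-1}.$$

If $0_n\notin P$, one convex quadratic program computes $U$, whereas $E$ may consist of exponentially many faces. We ask how much is lost by using $U$.

## 2. Antecedents and main goals

- For linear systems, $\operatorname{clm}\mathcal F=\operatorname{dist}(0_n,E)^{-1}$ by [CLPT'14]. The outer limit in Theorem 1 is estimated for $\mathcal C^1$ systems in [CHLP'16], and [ERS'19] shows that it always contains $E$.
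- Examples in [CHLP'16] show that $\operatorname{clm}\mathcal F<U$ can occur. The preprint [Ca'26] records equality for convex systems with $0_n\in\operatorname{int}P$, and proposes a second-order formula for the remaining convex $\mathcal C^2$ systems.
- For linear systems with $0_n\notin P$, the number $U$ is the global Hoffman constant. It is also the computable bound that [Pe'23] gives for the homogeneous Hoffman constant, that is, for $\operatorname{clm}\mathcal F$.
- For random data, $\operatorname{dist}(0_n,P)$ is the margin of the spherical perceptron. Its limit was predicted in [Ga'88] and established in [ST'03] and [St'13]. For rows on the sphere, [BCL'10] gives its exact distribution.

These works do not tell how often, or by how much, $U$ exceeds the modulus. We answer both questions for Gaussian gradients.

Let $Z$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$, and put
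$$\psi(t):=\mathbb E(Z+t)_+^2=\Phi(t)+t\,\mathbb E(t-Z)_+ .$$
This function is strictly increasing, and $\psi(t)+\psi(-t)=1+t^2$. For $0<\alpha<2$, define $\kappa_\alpha>0$ and $\Delta=\Delta(\alpha)$ by
$$\psi(\kappa_\alpha)=\frac1\alpha,\qquad \Delta:=\frac{1+\Phi(\kappa_\alpha)}2-\psi(\kappa_\alpha).$$
The function $(1+\Phi)/2-\psi$ equals $1/4$ at zero and has derivative $-2t\Phi(t)-\frac32\varphi(t)<0$ on $[0,\infty)$. Its only positive zero is $\kappa_*\approx0.3220$. Set
$$\alpha_*:=1/\psi(\kappa_*)\approx1.2298 .$$
Then $\Delta$ has the sign of $\alpha-\alpha_*$.

We write $X\asymp Y$ if $cY\le X\le CY$. The constants $c,C>0$ may change from line to line, and are absolute unless stated otherwise. The mean value theorem gives
$$\Delta\asymp\alpha-\alpha_*,\qquad\kappa_\alpha\asymp2-\alpha\qquad(\alpha_*<\alpha<2).\tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, for fixed $\alpha$.

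**Theorem 2.** *Let $a_1,\dots,a_m$ be independent standard Gaussian vectors in $\mathbb R^n$, where $n\to\infty$ and $m/n\to\alpha>0$. The following statements hold w.h.p., simultaneously for all $\mathcal C^1$ systems with these active gradients.*

*(i) If $\alpha<\alpha_*$ or $\alpha>2$, then $\operatorname{clm}\mathcal F=U$.*

*(ii) If $\alpha_*<\alpha<2$, then*
$$\frac{U}{\operatorname{clm}\mathcal F}-1\ \asymp\ \frac{(\alpha-\alpha_*)^3}{(2-\alpha)^{1/3}}
\qquad\text{and}\qquad
\operatorname{clm}\mathcal F\asymp(2-\alpha)^{-2/3}\asymp U^{2/3}.$$

**Remarks.**

- The cases $m\le n$ and $\alpha>2$ are easy, because then $E=\operatorname{bd}P$ w.h.p. For $1<\alpha<\alpha_*$ the bound is exact even though $E\neq\operatorname{bd}P$, and $\operatorname{clm}\mathcal F\to1/\kappa_\alpha$ in probability.
- On $(\alpha_*,2)$ the bound $U$ can be replaced w.h.p. by $CU^{2/3}$. No smaller exponent works with a constant independent of $\alpha$.
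- The endpoint values $\alpha=\alpha_*$ and $\alpha=2$ are not treated.

Section 3 is deterministic, and Section 4 proves (i). Sections 5 and 6 obtain the exponents $3$ and $2/3$.

## 3. Outer limits of subdifferentials in general position

In this section, any family of at most $n$ of the $a_i$ is assumed linearly independent. Gaussian data satisfy this almost surely. Put $h(d):=\max_ia_i'd$ and $Q:=\{d:Ad\le0\}$.

**Lemma 1.** *(i) If $d\neq0_n$ and $h(d)\ge0$, then $\{i:a_i'd=h(d)\}\in\mathcal D$.*

*(ii) One has*
$$\operatorname{clm}\mathcal F=\frac1{\operatorname{dist}(0_n,E)}=\sup_{h(x)>0}\frac{\operatorname{dist}(x,Q)}{h(x)}.\tag{2}$$

*(iii) If $0_n\in\operatorname{int}P$, then $E=\operatorname{bd}P$. If $m\ge n$, then $\operatorname{dist}(0_n,E)\le\|A\|/\sqrt n$.*

*Proof.* (i) Call the index set $J$. If $h(d)>0$, rescale $d$. If $h(d)=0$, then $|J|<n$, so some $d_0$ satisfies $a_i'd_0=1$ on $J$. For large $t$, the vector $d_0+td$ shows that $J\in\mathcal D$.

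(ii) Let $x_r\to\bar x$ with $g(x_r)>0$. Along a subsequence, the set $J$ of indices attaining $g(x_r)$ is constant, and $(x_r-\bar x)/\|x_r-\bar x\|\to d$. Differentiability gives $a_i'd=h(d)\ge0$ on $J$. By (i) and continuity of the gradients, the outer limit in Theorem 1(ii) lies in $E$. This proves the first equality. For the second, apply the first to the system $Ax\le b$ at $(0_m,0_n)$ and use homogeneity.

(iii) If $0_n\in\operatorname{int}P$, then $h(d)>0$ for all $d\ne0_n$, so every proper face lies in $E$. If $m\ge n$, the polyhedron $\{d:Ad\le\mathbf 1\}$ has a vertex. Its active set $J$ belongs to $\mathcal D$ and has at least $n$ elements. The barycenter of $\{a_i,\ i\in J\}$ has norm at most $\|A\|/\sqrt{|J|}$. ∎

Suppose now that $0_n\notin P$. Write the point of $P$ nearest to the origin as $\bar v=\kappa w$, where $\kappa=1/U$ and $\|w\|=1$. Define
$$s:=Aw-\kappa\mathbf 1\ge0,\qquad D:=\{i:s_i=0\},\qquad N:=\{i:s_i>0\},\qquad k:=|D|.$$
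Then $\bar v=A'\bar\lambda$ for a probability vector $\bar\lambda$ supported in $D$.

We assume that $k\le n$ and that $\bar\lambda_i>0$ on $D$. This too holds almost surely for Gaussian data. Indeed, take a minimal $J$ with $\bar v\in\operatorname{conv}\{a_i,\ i\in J\}$. Then $|J|\le n$, and $\bar v$ is the projection of $0_n$ onto the affine hull of these vectors. For each fixed $J$, almost surely no other $a_i$ lies on the resulting hyperplane $w'v=\kappa$. Thus $D=J$.

**Lemma 2.** *Under these assumptions, $\operatorname{clm}\mathcal F=U$ if and only if the system*
$$a_i'u=0\quad(i\in D),\qquad a_i'u<0\quad(i\in N)\tag{3}$$
*is consistent.*

*Proof.* By (2) and uniqueness of the nearest point, equality means that $\bar v\in E$. If $u$ solves (3), then $w/\kappa+tu$ with $t$ large shows that $D\in\mathcal D$.

Conversely, if $\bar v\in E$, there is $d$ with $Ad\le\mathbf 1$ and $\bar v'd=1$. Positivity of $\bar\lambda$ forces $a_i'd=1$ on $D$. Hence $u=d-w/\kappa$ solves (3). ∎

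**Example 1.** For the gradients $(0,1)$, $(1,0)$, $(1,1)$, we have $D=\{1,2\}$, and (3) is inconsistent. Accordingly, $\operatorname{clm}\mathcal F=1<\sqrt2=U$.

We denote by $G$ the restriction of $A$ to $w^\perp$. Since $A'\bar\lambda=\kappa w$, it maps $w^\perp$ into $\bar\lambda^\perp$.

## 4. The Gaussian case

We use three standard results.

**(a) Wendel's formula** [We'62]. The probability that $q$ independent standard Gaussian vectors in $\mathbb R^\ell$ lie in a common open half-space bounded by a hyperplane through the origin is $\mathbb P\{\operatorname{Bin}(q-1,\frac12)\le\ell-1\}$. Consequently, w.h.p. $0_n\notin P$ if $\alpha<2$, and $0_n\in\operatorname{int}P$ if $\alpha>2$.

**(b) Gaussian concentration** (see [DS'01]). A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. A standard Gaussian $q\times\ell$ matrix has norm greater than $\sqrt q+\sqrt\ell+t$ with probability at most $e^{-t^2/2}$.

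**(c) The Gaussian min-max theorem** [Go'88], [TOH'15]. Let $X,Y$ be compact and let $\theta$ be continuous on $X\times Y$. For a standard Gaussian matrix $\Gamma$ and independent standard Gaussian vectors $\gamma,\zeta$, put
$$\Psi:=\min_{x\in X}\max_{y\in Y}\{y'\Gamma x+\theta(x,y)\},\qquad
\Psi_0:=\min_{x\in X}\max_{y\in Y}\{\|x\|\gamma'y+\|y\|\zeta'x+\theta(x,y)\}.$$
Then $\mathbb P\{\Psi<t\}\le2\mathbb P\{\Psi_0\le t\}$. If $X,Y$ are convex and $\theta$ is convex-concave, then also $\mathbb P\{\Psi>t\}\le2\mathbb P\{\Psi_0\ge t\}$.

The next lemma collects the consequences that we need. Its last part is Gordon's escape theorem.

**Lemma 3.** *Fix $\eta,\rho\in(0,1)$. Let $\Gamma:\mathbb R^\ell\to V$ be a standard Gaussian map, with $\ell\le n$ and $\dim V\le2n$. Let $\gamma$ be standard Gaussian in $V$, and let $K\subset V$ be nonempty, closed and convex. Each conclusion below fails with probability exponentially small in $n$, at a rate depending only on $\eta$ and $\rho$.*

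*(i) If $\mathbb E\operatorname{dist}(\gamma,K)^2\ge\ell+\eta n$, then $\Gamma u\notin K$ for every unit vector $u$.*

*(ii) If $\mathbb E\operatorname{dist}(\gamma,K)^2\le(1-\rho^2)\ell-\eta n$, then $\Gamma u\in K$ for some $u$ with $\rho\le\|u\|\le1$.*

*(iii) If $X\subset V$ is a nonempty closed set of unit vectors and $(\mathbb E\max_{p\in X}\gamma'p)^2\le\dim V-\ell-\eta n$, then the range of $\Gamma$ misses $X$.*

*Proof.* For (i) and (ii), first let $K$ be compact. Take $Y$ to be the unit ball and $\theta(x,y)=-\max_{p\in K}p'y$. Then $\Psi=\min_{x\in X}\operatorname{dist}(\Gamma x,K)$.

For (i), let $X$ be the unit sphere. Then $\Psi_0\ge\operatorname{dist}(\gamma,K)-\|\zeta\|$, so the failure probability is at most $2\mathbb P\{\operatorname{dist}(\gamma,K)\le\|\zeta\|+1\}$.

For (ii), let $X=\{x:x_1=\rho,\ \|x\|\le1\}$ and write $\zeta=(\zeta_1,\tilde\zeta)$. Evaluate $\Psi_0$ at $x=(\rho,-\sqrt{1-\rho^2}\,\tilde\zeta/\|\tilde\zeta\|)$ and let $t\downarrow0$. The failure probability is at most
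$$2\mathbb P\{\operatorname{dist}(\gamma,K)+\rho\zeta_1>\sqrt{1-\rho^2}\,\|\tilde\zeta\|\}.$$
Both bounds extend to unbounded $K$ by intersecting it with growing balls. By (b), both are exponentially small.

For (iii), the range of $\Gamma$ has the law of the kernel of a standard Gaussian map $V\to\mathbb R^{\dim V-\ell}$. Apply (c) to that map, with $\theta=0$ and $Y$ the unit ball. Then $\Psi_0$ is at least a $\chi_{\dim V-\ell}$ variable minus a copy of $\max_{p\in X}\gamma'p$. Now use (b). ∎

We next condition on the nearest point. Splitting according to $D$ follows [BCL'10], and the limit of $\kappa$ is Gardner's. We include a derivation because we also need the conditional law of $G$.

Let $\chi$ be an independent $\chi_{n+1}$ variable, and rescale the multipliers by
$$S:=\chi/\|\bar\lambda\|,\qquad\xi:=S\bar\lambda,\qquad\text{so that}\quad\textstyle\sum_i\xi_i=S .$$

**Proposition 1.** *Let $\alpha<2$, and work on the event $0_n\notin P$.*

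*(i) Given $(D,\kappa,w,\xi,s)$, the law of $G$ has a density of $L^2$-norm at most $n$ with respect to the standard Gaussian law on maps $w^\perp\to\xi^\perp$.*

*(ii) In probability, $\kappa\to\kappa_\alpha$ and $\frac1m\sum_i\omega(s_i-\xi_i)\to\mathbb E\,\omega(Z-\kappa_\alpha)$, for every function $\omega$ with at most linear growth and finitely many discontinuities.*

*Proof.* Fix a set $D$ with $1\le k\le n$ elements, without conditioning yet. Let $\kappa w=A_D'\lambda$, with $\mathbf 1'\lambda=1$, be the projection of $0_n$ onto the affine hull of the rows of $A_D$. Up to a null set, $D$ is the set defined in Section 3 exactly when $\lambda>0$ and $a_i'w>\kappa$ for $i\notin D$.

(i) Let the columns of $H$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^k$. Then $A_D=\mathbf 1\bar a'+HW$, where $\bar a\sim\mathcal N(0,I/k)$ and $W$ is an independent standard Gaussian $(k-1)\times n$ matrix. For $k=1$, empty determinants below equal one. With $\Sigma:=WW'$, we have
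$$\lambda=\mathbf 1/k+H\mu,\qquad\mu=-\Sigma^{-1}W\bar a .$$
The vector $\kappa w$ is the projection of $\bar a$ onto $\ker W$. Hence $\sqrt k\,\kappa$ has the $\chi_{n-k+1}$ law and is independent of $(W,\mu)$.

The matrix $\Sigma$ is Wishart with $n$ degrees of freedom, and $\mu\sim\mathcal N(0,\Sigma^{-1}/k)$ given $W$. So the density of $(\Sigma,\mu)$ is proportional to
$$(\det\Sigma)^{(n-k+1)/2}\exp\big(-\tfrac12\operatorname{tr}\Lambda\Sigma\big),\qquad\Lambda:=I+k\mu\mu' .$$
Thus, given $\mu$, the matrix $\Sigma$ is Wishart with $n+1$ degrees of freedom and scale $\Lambda^{-1}$. Since $\det\Lambda=k\|\lambda\|^2$, the density of $\lambda$ is proportional to $\|\lambda\|^{-n-1}$.

Now $A_D-\kappa\mathbf 1w'=\tilde HW$, where $\tilde H:=H-\mathbf 1\mu'$ satisfies $\tilde H'\tilde H=\Lambda$ and $\lambda'\tilde H=0$. Therefore, given $(\kappa,\lambda)$, the Gram matrix $G_DG_D'=\tilde H\Sigma\tilde H'$ is standard Wishart on $\lambda^\perp$ with $n+1$ degrees of freedom. By rotational invariance, $w$ is independent of $(\kappa,\lambda,G_DG_D')$, and the law of $G_D$ given $(\kappa,\lambda,w)$ is invariant under the orthogonal group of $w^\perp$.

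A standard Gaussian map $w^\perp\to\lambda^\perp$ has the same invariance, and its Gram matrix has $n-1$ degrees of freedom. The relative density is therefore the Gram determinant divided by its mean. Under the Gaussian law, this determinant is a product of independent $\chi^2_j$ variables, $n-k+1\le j\le n-1$. So the density has second moment
$$\prod_{j=n-k+1}^{n-1}\frac{j+2}{j}\le n^2 .$$
The rows outside $D$ have independent standard Gaussian components along $w$ and $w^\perp$. The event identifying $D$ involves only $\kappa$, $\lambda$ and the components along $w$. This proves (i).

(ii) Put $j=n-k+1$. The pair $(\lambda,S)$ has density proportional to $S^ne^{-S^2\|\lambda\|^2/2}$. Hence $\xi_D=S\lambda$ and $\kappa$ are independent, with respective densities
$$\frac{S_+^{\,j}\prod_{i\in D}\varphi(\xi_i)}{k^{j/2}\,\mathbb EZ_+^j}
\qquad\text{and}\qquad
\frac{k^{j/2}\kappa^{j-1}e^{-k\kappa^2/2}}{2^{j/2-1}\Gamma(j/2)} .$$
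The duplication formula gives $2^{j/2-1}\Gamma(j/2)\,\mathbb EZ_+^j=(j-1)!/2$.

Set $z_i:=\kappa+s_i-\xi_i$. Then $D=\{i:z_i<\kappa\}$ and $S=\sum_i(\kappa-z_i)_+$. On $D$ we have $e^{-\kappa^2/2}\varphi(\xi_i)=e^{-\kappa\xi_i}\varphi(z_i)$. Collecting all choices of $D$, we find that on the event $0_n\notin P$ the pair $(\kappa,z)$ has density
$$2S\cdot\frac{e^{-\kappa S}(\kappa S)^{n-k}}{(n-k)!}\cdot\prod_{i=1}^m\varphi(z_i),\qquad1\le k\le n.\tag{4}$$
The middle factor is a Poisson probability, so it is at most one.

The barycenter of all the $a_i$ shows that $\kappa\le1+\alpha^{-1/2}$ w.h.p. On this range $S\le O(m)+\sqrt m\|z\|$. By (4) and Cauchy–Schwarz, $z$ avoids w.h.p. any set of exponentially small Gaussian measure. Hence $\|z\|^2\le2m$ w.h.p. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $z$ converges uniformly to $\Phi$ in probability. It follows that $(k+\kappa S)/m-\psi(\kappa)\to0$.

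When $\kappa S=O(n)$, the Poisson factor is exponentially small wherever $|n-k-\kappa S|>\eta n$, for each fixed $\eta>0$. Thus $\psi(\kappa)\to1/\alpha$, and so $\kappa\to\kappa_\alpha$. The assertion about $\omega$ follows from weak convergence and the bound on $\|z\|^2$. ∎

In particular, in probability,
$$\frac{m+k-2n}{2m}\to\Delta,\qquad\frac{n-k}m\to\kappa_\alpha\,\mathbb E(\kappa_\alpha-Z)_+ .\tag{5}$$

*Proof of Theorem 2(i).* For $\alpha>2$, use (a) and Lemma 1.

Let $\alpha<\alpha_*$, and condition on $D$ and $A_D$. The other rows are conditioned only on $a_i'w>\kappa$, and $w$ lies in the row space of $A_D$. Their projections onto $\ker A_D$ are therefore independent standard Gaussian vectors in dimension $n-k$.

If $N=\emptyset$, system (3) is consistent. Otherwise, by (a), it is consistent with conditional probability
$$\mathbb P\{\operatorname{Bin}(m-k-1,\tfrac12)\le n-k-1\}.$$
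This tends to one by (5), because $\Delta<0$. Lemma 2 concludes the proof. ∎

**Remark.** The inequality $m+k<2n$ is the threshold of [DT'10] for a *fixed* set of $k$ generators to span a face of a Gaussian cone. Here the set is selected by the data, and its size determines $\alpha_*$.

From now on $\alpha_*<\alpha<2$, so $\kappa_\alpha<1/3$. The density of $Z-\kappa_\alpha$ is less than $0.4$ everywhere and greater than $1/7$ on $[-1,1]$. Also $\int_{-\infty}^1\psi<2$. By Proposition 1(ii) and (b), for each fixed $\varepsilon\in(0,1]$ the following hold w.h.p.:
$$\tfrac12\kappa_\alpha\le\kappa\le2\kappa_\alpha,\qquad \tfrac m3\le S\le m,\qquad \mathbf 1's\ge\tfrac m5,\qquad\|A\|\le2\sqrt m;\tag{6}$$
$$|\{i\in D:\xi_i\le\varepsilon\}|\ \text{ and }\ |\{i\in N:s_i\le\varepsilon\}|\ \text{ lie in }\ [\varepsilon m/7,\ \varepsilon m/2];\tag{7}$$
$$\sum_{i\in D}\psi(1-\xi_i/\varepsilon)\le\varepsilon m,\qquad\sum_{i\in N}\psi(1-s_i/\varepsilon)\le\varepsilon m.\tag{8}$$
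For each $\alpha$, only finitely many values of $\varepsilon$ will be used.

By Proposition 1(i), an event of probability $e^{-cn}$ for a standard Gaussian $G$ has conditional probability at most $ne^{-cn/2}$. **We may therefore apply Lemma 3 as if $G$ were standard Gaussian, provided the sets involved depend only on $(D,\kappa,w,\xi,s)$.**

## 5. The gap above the first threshold

For $\alpha>\alpha_*$, the set $D$ is too large to belong to $\mathcal D$. We obtain a member of $\mathcal D$ by removing the indices with the smallest multipliers.

**Lemma 4.** *Fix $\varepsilon\in(0,1/4]$. Let $T:=\{i\in D:\xi_i\le\varepsilon\}$ and $B:=D\setminus T$. The following hold w.h.p.*

*(i) If $\Delta\le\varepsilon/20$, then $B$ is contained in a member of $\mathcal D$.*

*(ii) Some $u\in w^\perp$ satisfies $\|u\|\ge\varepsilon/100$ and $Gu\le\varepsilon^3\mathbf 1+s$.*

*Proof.* By (6) and (7),
$$S_B:=\sum_{i\in B}\xi_i\ge m/4,\qquad\|\xi_T\|^2\le\varepsilon^3m/2.\tag{9}$$
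Let $V$ consist of the vectors $p\in\xi^\perp$ that are constant on $B$. Their value on $B$ is
$$p_0=-\xi_T'p_T/S_B.\tag{10}$$
The space $V$ has codimension $|B|-1$ in $\xi^\perp$, so $G^{-1}(V)$ has dimension at least $n-k+|T|$. This preimage depends only on the component of $G$ orthogonal to $V$. Under the Gaussian law, condition on that component and choose an $\ell$-dimensional subspace of the preimage. The restriction of $G$ to it is a standard Gaussian map into $V$.

For $y\in\mathbb R^N_+$, let $K:=\{p\in V:p_T\le0,\ p_N\le y\}$. Given $\gamma\in V$, truncate its coordinates in $T$ and $N$, and adjust those in $B$ according to (10). This produces a point of $K$. Since $|B|\,\|\xi_T\|^2/S_B^2\le8\varepsilon^3\le1/8$, we get
$$\operatorname{dist}(\gamma,K)^2\le\tfrac98\|(\gamma_T)_+\|^2+\|(\gamma_N-y)_+\|^2 .$$
The coordinates of a standard Gaussian vector in $V$ are centered, with variance at most one. Hence
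$$\mathbb E\operatorname{dist}(\gamma,K)^2\le\tfrac9{16}|T|+\sum_{i\in N}\psi(-y_i).\tag{11}$$

(i) Take $y=0$ and $\ell=n-k+|T|$. Then $\ell$ exceeds the right side of (11) by
$$\tfrac7{16}|T|-\tfrac12(m+k-2n)\ge(\varepsilon/16-\Delta-o(1))\,m .$$
Lemma 3(ii), with $\rho^2=\eta=\varepsilon/200$, gives $u\neq0_n$ with $Gu\in K$. By (10), $a_i'u=h(u)\ge0$ on $B$. Apply Lemma 1(i).

(ii) Take $y=50s_N/\varepsilon$ and $\ell=|T|$. By (7) and (8), the right side of (11) is at most $(\frac9{16}+\frac7{50})|T|<0.71|T|$. Lemma 3(ii), with $\rho=1/2$, gives $u_0$ in the chosen subspace with $Gu_0\in K$ and $\frac12\le\|u_0\|\le1$.

On this subspace, $u\mapsto(Gu)_T$ is a contraction composed with a standard Gaussian matrix of size at most $|T|\times|T|$. By (b), its norm is at most $3\sqrt{|T|}$, except with exponentially small probability. So the value (10) for $Gu_0$ is at most $3\varepsilon|T|/S_B\le6\varepsilon^2$. The vector $u=\varepsilon u_0/50$ has the required properties. ∎

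The next result shows that, up to a constant, no face in $E$ does better than this construction.

**Proposition 2.** *Let $\delta>0$ and $\alpha_*<\alpha\le2-\delta$. Then w.h.p.*
$$c\Delta^3\le\operatorname{dist}(0_n,E)^2-\kappa^2\le C\Delta^3,$$
*where $c,C>0$ depend only on $\delta$.*

*Proof.* Constants in this proof may depend on $\delta$.

*Upper bound.* Lemma 1(iii) gives $\operatorname{dist}(0_n,E)\le3$, which suffices if $\Delta>1/80$. Otherwise apply Lemma 4(i) with $\varepsilon=20\Delta$. The point $v:=S_B^{-1}\sum_{i\in B}\xi_ia_i$ belongs to $E$, and $w'v=\kappa$. Since $A'\xi$ is parallel to $w$, the vectors $v$ and $-S_B^{-1}\sum_{i\in T}\xi_ia_i$ have the same component in $w^\perp$. By (6) and (9), $\|v\|^2-\kappa^2\le32\varepsilon^3$.

*Lower bound. Step 1: sparse vectors.* Put $\beta:=\kappa_{2-\delta}/10$. By (5), $k\le n-3\beta m$ w.h.p. We claim that w.h.p.
$$\|A'x\|\ge c\sqrt m\,\|x\|\quad\text{whenever }|\operatorname{supp}x|\le n-\beta m.\tag{12}$$
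The unit vectors with such support have an $\eta$-net of at most $2^m(3/\eta)^{n-\beta m}$ points. For a fixed unit vector $x$, the unconditioned vector $A'x$ is standard Gaussian, so $\mathbb P\{\|A'x\|\le3\eta\sqrt m\}\le(C\eta)^n$. For small $\eta=\eta(\beta)$, the union bound tends to zero. Together with $\|A\|\le2\sqrt m$, this proves (12).

*Step 2: a nearly optimal face omits only a small part of $\xi$.* Let $t:=c_*\Delta<1$, where $c_*>0$ is a small constant chosen below. Suppose that some $v\in E$ satisfies $\|v\|^2-\kappa^2\le t^3$. Write $v=A'\lambda$, where $\lambda$ is a probability vector and some $d$ satisfies $Ad\le\mathbf 1$ with equality on $\operatorname{supp}\lambda$. Then
$$\|v-\bar v\|^2+2\kappa\,s'\lambda=\|v\|^2-\kappa^2\le t^3.\tag{13}$$
So the coordinates $\lambda_i$ with $s_i>\beta$ have sum at most $Ct^3$.

We now use a splitting familiar from sparse recovery. Let $\lambda^0$ retain these coordinates except for the $\lceil\beta m\rceil$ largest, and be zero elsewhere. Its entries are at most $Ct^3/m$, so $\|\lambda^0\|\le Ct^3/\sqrt m$.

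By (7), the vector $x:=\lambda-\bar\lambda-\lambda^0$ has at most $k+\beta m/2+\lceil\beta m\rceil\le n-\beta m$ nonzero entries. By (6) and (13), $\|A'x\|\le Ct^{3/2}$. Hence (12) gives $\|x\|^2\le Ct^3/m$. For $T:=\{i\in D:\lambda_i=0\}$ we have $\xi_T=-Sx_T$, and therefore
$$\|\xi_T\|^2\le C_1t^3m.\tag{14}$$

*Step 3: such a face forces the range of $G$ to meet a prescribed set.* Put
$$y:=A(d-w/\kappa)=Ad-\mathbf 1-s/\kappa .$$
This vector is nonpositive and vanishes on $D\setminus T$. It is negative on $N$, which is nonempty because $m>n$.

Let $u$ be the projection of $d$ onto $w^\perp$. Then $Gu=y+\theta Aw$ for a scalar $\theta$. Multiplying by $\xi'$ gives $\theta\kappa S=-\xi_T'y_T$. By (6) and (14),
$$\|Gu-y\|\le Ct^{3/2}\|y\| .$$
Let $Y$ be the set of nonpositive unit vectors that vanish on $D\setminus T$ for *some* $T\subset D$ satisfying (14). If $c_*$ is small, then $Gu\ne0$, and $Gu/\|Gu\|$ belongs to
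$$X:=\{p\in\xi^\perp:\ \|p\|=1,\ \operatorname{dist}(p,Y)\le C_2t^{3/2}\}.$$
The set $X$ depends only on the conditioning data.

*Step 4: the range of $G$ misses $X$.* We may assume $X\ne\emptyset$. Let $\gamma$ be standard Gaussian in $\mathbb R^m$. Every $T$ satisfying (14) obeys
$$\sum_{i\in T}\gamma_i^2\le2\sum_{i\in D}(|\gamma_i|-\xi_i/t)_+^2+2C_1tm .$$
The right side does not depend on $T$. By (8), its expectation is at most $(4+2C_1)tm$.

On $N$, only negative coordinates of $\gamma$ contribute positively to $\gamma'y$ for $y\in Y$. Cauchy–Schwarz therefore gives $\mathbb E(\max_{y\in Y}\gamma'y)_+^2\le(m-k)/2+Ctm$. Passing from $Y$ to $X$ increases the expected maximum by at most $C_2t^{3/2}\sqrt m$. Thus
$$\Big(\mathbb E\max_{p\in X}\gamma'p\Big)^2\le\frac{m-k}2+C_3tm=m-n-(\Delta-C_3t+o(1))\,m ,$$
where the equality uses (5).

Choose $c_*\le1/(2C_3)$. Since $\dim\xi^\perp-\dim w^\perp=m-n$, Lemma 3(iii) shows that w.h.p. the range of $G$ misses $X$. So w.h.p. no point $v$ as in Step 2 exists. ∎

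## 6. The calmness modulus near the second threshold

For $\tau>0$, put
$$R(\tau):=\sup\{\|u\|:\ u\in w^\perp,\ Gu\le\tau\mathbf 1+s\}.$$
The set of admissible $u$ is convex and contains the origin. We need the following auxiliary estimate.

**Lemma 5.** *There is an absolute constant $M\ge4$ such that, for each fixed $\tau$ with $\kappa_\alpha\le\tau\le\tau_0:=M^{-3}$, w.h.p. $R(\tau)\le M\tau^{1/3}$.*

*Proof.* Put $c_0:=\psi(-2)/35$, and choose $M\geq4$ with $M^3\ge2/c_0^2$. Let
$$r:=M\tau^{1/3}\le1,\qquad\varepsilon:=c_0r,\qquad y:=(\tau\mathbf 1+s)/r,\qquad K:=\{p\in\xi^\perp:p\le y\}.$$
For $p\in K$ and $\gamma\in\mathbb R^m$,
$$\|\gamma-p\|^2=\|\gamma+\xi/\varepsilon-p\|^2-2\xi'\gamma/\varepsilon-\|\xi\|^2/\varepsilon^2 .$$
Hence, for standard Gaussian $\gamma$,
$$\mathbb E\operatorname{dist}(\gamma,K)^2\ge\sum_{i=1}^m\big[\psi(\xi_i/\varepsilon-y_i)-\xi_i^2/\varepsilon^2\big].$$

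On $D$ we have $y_i=\tau/r\le1$. The identity $\psi(t)+\psi(-t)=1+t^2$ shows that the $i$-th term is at least
$$1-\frac{2\tau\xi_i}{\varepsilon r}-\psi(1-\xi_i/\varepsilon).$$
On $N$ the terms are nonnegative, and they are at least $\psi(-2)$ when $s_i\le r$. By (5), $k\ge n-\kappa_\alpha m$ w.h.p. Using (6)–(8), we obtain
$$\mathbb E\operatorname{dist}(\gamma,K)^2\ge n+m\Big(5c_0r-\kappa_\alpha-\frac{2\tau}{\varepsilon r}-\varepsilon\Big)\ge n+2c_0rm .$$

Projecting $\gamma$ onto $\xi^\perp$ lowers this expectation by one. By Lemma 3(i), w.h.p. no admissible $u$ has norm $r$. Convexity gives $R(\tau)\le r$. ∎

**Proposition 3.** *There is an absolute $\delta>0$ such that, for $2-\delta<\alpha<2$, w.h.p. $\operatorname{dist}(0_n,E)\asymp\kappa_\alpha^{2/3}$.*

*Proof.* We take $\delta$ small enough that $(400M)^3\kappa_\alpha\le\tau_0$.

*Lower bound.* Apply Lemma 5 at the finitely many points $2^{-j}\tau_0\ge\kappa_\alpha$, $j\ge0$. This gives $R(\tau_0)\le1$ and, by monotonicity, $R(\tau)\le2M\tau^{1/3}$ on $[\kappa_\alpha/2,\tau_0]$. For $\tau\ge\tau_0$, rescaling gives $R(\tau)\le\tau/\tau_0$. Thus w.h.p.
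$$R(\tau)\le C\kappa_\alpha^{-2/3}\,\tau\qquad\text{for all }\tau\ge\kappa.\tag{15}$$

Let $v\in E$, and choose $d$ with $Ad\le\mathbf 1$ and $v'd=1$. Write $d=u-\nu w$ with $u\in w^\perp$. Then
$$Gu\le(1+\nu\kappa)\mathbf 1+\nu s.\tag{16}$$

Suppose $\nu>0$. Dividing (16) by $\nu$ and using (15), we get $\|u\|\le C\kappa_\alpha^{-2/3}(1+\nu\kappa)$. On the other hand, $v'u=1+\nu v'w\ge1+\nu\kappa$. Hence $\|v\|\ge c\kappa_\alpha^{2/3}$.

Suppose $\nu\le0$. Then $Gu\le\mathbf 1$, so $\|u\|\le1/\tau_0$. Summing the coordinates of (16) and using (6) gives $|\nu|/5\le1+2\|u\|$. Hence $\|d\|\le C$, and $\|v\|\ge1/\|d\|\ge c$.

*Upper bound.* We construct a point that violates the linearized constraints by little but is far from $Q$. Put
$$\rho:=2M\kappa_\alpha^{1/3},\qquad\tau:=(200\rho)^3\le\tau_0 .$$
By Lemma 5, $R(\kappa)\le R(2\kappa_\alpha)\le\rho$ w.h.p. Apply Lemma 4(ii) with $\varepsilon=200\rho$, and shrink the resulting vector if necessary. This gives $u_1\in w^\perp$ with $\|u_1\|=2\rho$ and $Gu_1\le\tau\mathbf 1+s$. The point $x:=u_1-w$ satisfies $h(x)\le\tau$.

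Consider any $u-\nu w\in Q$, with $u\in w^\perp$. Then $Gu\le\nu(\kappa\mathbf 1+s)$, and multiplying by $\bar\lambda'$ shows that $\nu\ge0$. It follows that $\|u\|\le\nu\rho$; for $\nu=0$ this uses $R(\kappa)<\infty$.

So the vector $q:=u_1/(2\rho)+\rho w$ has nonpositive inner product with every point of $Q$. Since $q'x=\rho$ and $\|q\|\le2$, we have $\operatorname{dist}(x,Q)\ge\rho/2$. By (2),
$$\operatorname{dist}(0_n,E)\le2\tau/\rho\le C\kappa_\alpha^{2/3}.\qquad∎$$

*Proof of Theorem 2(ii).* By (2), $U/\operatorname{clm}\mathcal F=\operatorname{dist}(0_n,E)/\kappa$. By (1) and (6), $\kappa\asymp2-\alpha$ w.h.p.

For $\alpha>2-\delta$, Proposition 3 shows that w.h.p. $\operatorname{clm}\mathcal F\asymp(2-\alpha)^{-2/3}$ and $U/\operatorname{clm}\mathcal F\asymp(2-\alpha)^{-1/3}$. Decrease the absolute constant $\delta$ so that this ratio is at least $2$ and $\alpha-\alpha_*\ge1/2$. Both assertions follow in this range.

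For $\alpha_*<\alpha\le2-\delta$, we have $c\le\kappa\le\operatorname{dist}(0_n,E)\le3$ w.h.p. Thus $U$, $\operatorname{clm}\mathcal F$ and $2-\alpha$ all have order one. Proposition 2 and (1) give
$$\frac U{\operatorname{clm}\mathcal F}-1=\frac{\operatorname{dist}(0_n,E)^2-\kappa^2}{\kappa\,(\operatorname{dist}(0_n,E)+\kappa)}\asymp(\alpha-\alpha_*)^3.\qquad∎$$
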